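# From Worlds to Atoms: A Short Route from Statistics to Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bacchus, Grove, Halpern, and Koller studied three methods for deriving degrees of belief from statistics, and characterized them by maximum entropy, center of mass, and maximal independence. I give a short, elementary proof of these characterizations for unary knowledge bases without equality, allowing arbitrary nesting of quantifiers and statistics.

The query is quantifier-free and concerns individuals about whom only quantifier-free facts are known. Those facts must have positive probability at the characteristic point. For entropy and independence, the optimum must be unique and robust to small tolerances. For the center of mass, only one individual is named, and the centers must converge as the tolerances vanish. The entropy hypotheses follow from those of the published proof, but its normal form and real algebraic geometry are not needed.

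## 1 Introduction

An agent often knows a good deal about a population and little about the case before it. Suppose a nurse must judge whether a new patient has a cough, knowing only the following:

**A** 10% of the patients smoke.

**B** 80% of the patients who smoke have a cough.

Bacchus, Grove, Halpern, and Koller (BGHK92) answer such questions by conditioning a prior over finite worlds. Their *random-worlds* and *random-structures* priors give 0.53 here, and their *random-propensities* prior gives 0.8.

Their central result, in their Section 3.1, is that each method can often be computed from one characteristic vector of proportions. I take this as their main theorem. They state it informally and without proof. Grove, Halpern, and Koller (GHK94) formalize and prove the maximum-entropy part. Theirs is the only proof I know for the full statistical language; Paris and Vencovská (PV89) treat conjunctions of simple constraints. I know of no published proof of the other two parts, so their precise formulation below is mine.

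Counting worlds by entropy is the classical method of types (CT91). The work in (GHK94) lies in connecting that count to the logic, and it has three stages. Each can be avoided.

**Normal form:** They rewrite every sentence to remove nested quantifiers and proportions. I leave the sentence alone and collapse the world, merging individuals that satisfy the same predicates. This is an old device of monadic logic, applied here to the probability structures of (Hal90).

**Realizability:** They use real algebraic geometry to show that, at each small tolerance, every solution of the constraints is approximated by large worlds. But the count needs only one nearly optimal solution with room to spare. A solution at tolerance zero has such room at every sufficiently small positive tolerance.

**Moving optima:** They find the entropy maxima at each tolerance and then follow them to the limit. I compare all competitors directly with the one solution just chosen.

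The resulting argument uses only the continuity of entropy, so it proves the independence characterization at the same time. The center of mass comes from a Riemann sum.

Section 3.2 treats the five numbered propositions of (BGHK92), one of which needs correction. Section 4 recovers two further results of (GHK94), on fixed tolerances and quantified queries. Only there is any real algebraic geometry used. As in (BGHK92), all predicates are unary.

## 2 The Three Priors

Fix unary predicates $P_1,\dots,P_k$ and $\ell$ constants. I use the unary language of (GHK94): first-order logic without equality, extended by comparisons $\zeta\preceq_i\zeta'$. The expressions $\zeta,\zeta'$ are built by addition and multiplication from rational numbers and proportion terms $\|\chi\|_X$ and $\|\chi\mid\chi'\|_X$. Here $X$ is a finite set of variables and $\chi,\chi'$ are arbitrary formulas.

Given a vector $\tau$ of *tolerances*, the comparison holds if $\zeta-\zeta'\le\tau_i$. By convention it also holds if one of its outermost terms conditions on an empty set. Approximate equality $\approx_i$ is comparison in both directions. "Small $\tau$" means that all coordinates are positive and sufficiently small; $\tau=0$ is used as an auxiliary value.

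Let $\Pr_N^{*,\tau}$ be probability under method $*$ on worlds with domain $\{1,\dots,N\}$. Then $\Pr^*_\infty(\varphi\mid KB)=g$ means that, for each small $\tau$, $KB$ has positive probability for all large $N$, and
$$\lim_{\tau\to0}\ \limsup_{N\to\infty}\ \bigl|\Pr\nolimits_N^{*,\tau}(\varphi\mid KB)-g\bigr|=0.$$

An *atom* is one of the $K=2^k$ ways to assign truth values to the predicates. Let $\Delta$ be the simplex of probability vectors on atoms, and let $\Delta_N$ consist of those $u\in\Delta$ for which $Nu$ is integral. A *face* is the set of vectors with exactly a given support. Write $u(P_j)$ for the total weight of the atoms satisfying $P_j$.

Each world has a vector $\pi\in\Delta_N$ of atom proportions. Random worlds ($w$) makes all worlds equally likely. Random structures ($s$) makes all values of $\pi$ equally likely. Random propensities ($p$) does the same for the tuples $(|P_1|,\dots,|P_k|)$. The last two divide the probability of each class equally among its worlds. Thus the probability $\mu_N(u)$ that $\pi=u$ is
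$$\mu_N^w(u)=\frac{\binom N{Nu}}{K^N},\qquad \mu_N^s(u)=\frac1{|\Delta_N|},\qquad \mu_N^p(u)=\frac{\binom N{Nu}}{\prod_j (N+1)\binom N{Nu(P_j)}},$$
where $\binom N{Nu}$ is a multinomial coefficient. Under all three priors, given the predicates, the constants are independent and uniform.

For any $u\in\Delta$ and any map $d$ from the constants to the support of $u$, define a structure $M(u,d)$ as follows. Its domain is the support of $u$. Each atom satisfies the predicates it makes true, $d$ interprets the constants, and proportions are measured by $u$ and its product measures. Let $F^\tau_\chi(u)$ be the probability that $M(u,d)$ satisfies $\chi$ at tolerance $\tau$, when the values $d(c)$ are drawn independently from $u$.

**Lemma 1:** *For each method and every sentence $\chi$,*
$$\Pr\nolimits_N^{*,\tau}(\chi\text{ and }\pi=u)=\mu_N(u)F^\tau_\chi(u).$$

*Proof.* In a world with $\pi=u$, send each individual to its atom, and let $d(c)$ be the atom of $c$. This map onto $M(u,d)$ preserves predicates and constants, and carries the uniform measure on tuples to the product measure. By induction it preserves the values of all formulas and proportion expressions: surjectivity handles quantifiers, and preservation of measure handles proportions. Given $\pi=u$, the $d(c)$ are independent with law $u$. ∎

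## 3 Understanding the Limits

### 3.1 Characterizing the Limits

The proportions consistent with $KB$ form the set
$$T^\tau=\{u\in\Delta:F^\tau_{KB}(u)>0\}.$$
Let $S^\tau$ be its closure. Let $S^+$ be the set of limits of sequences $u_n\in T^{\tau^{(n)}}$ with positive tolerances $\tau^{(n)}\to0$. So $S^0$ reads the statistics exactly, while $S^+$ allows vanishing errors.

Let $H(u)=-\sum_a u_a\log u_a$ be entropy, with $0\log0=0$, and let $h(t)=H(t,1-t)$. Define
$$I_w(u)=\log K-H(u),\qquad I_p(u)=\sum_j h(u(P_j))-H(u).$$
The second function is Watanabe's *total correlation* (Wat60). It is nonnegative and vanishes exactly when the predicates are independent. Maximizing independence will mean minimizing $I_p$.

Finally, let $r$ be the largest dimension of a face meeting $S^\tau$, and let $\lambda$ be $r$-dimensional volume on the union of the $r$-dimensional faces. If $\lambda(S^\tau)>0$, the *center of mass* $v^\tau$ is the $\lambda$-average of $u$ over $S^\tau$.

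Call a Boolean combination of sentences $P_j(c)$ *simple*. For simple $\chi$, the function $F_\chi$ is a polynomial that does not depend on $\tau$.

**Theorem 2:** *Let $KB=KB'\wedge\psi$, where $\varphi$ and $\psi$ are simple and $KB'$ is any sentence sharing no constant with them. Let $v\in\Delta$ satisfy $F_\psi(v)>0$. Then*
$$\Pr\nolimits^*_\infty(\varphi\mid KB)=\frac{F_{\varphi\wedge\psi}(v)}{F_\psi(v)}$$
*in each of the following cases.*

*(a) Random worlds: $v$ is the unique point of maximum entropy in $S^+$, and $v\in S^0$.*

*(b) Random propensities: $v$ is the unique point of minimum total correlation in $S^+$, and $v\in S^0$.*

*(c) Random structures: $KB'$ has no constants, $\varphi\wedge\psi$ has only one, and the centers $v^\tau$ exist for small $\tau$ and tend to $v$. If $S^0$ has positive volume in $\Delta$, this last condition holds with $v=v^0$.*

The hypothesis of (a) follows from that of (GHK94). They assume that $S^0$ has a unique entropy maximum and that $KB$ is *essentially positive*. This means that the maxima are unchanged when the strict inequalities describing $S^0$ are made weak. By continuity, the weakened constraints hold throughout $S^+$, and we will see that $S^0\subseteq S^+$.

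The proof needs one fact about the language.

**Lemma 3:** *Fix a sentence $\chi$ and a face. There are finitely many* tests *$f(u)\le\tau_i$ whose outcomes, together with $d$, determine whether $M(u,d)$ satisfies $\chi$ at $\tau$. Each $f$ is a rational function, independent of $\tau$, with no poles on the face.*

*Proof.* The domain $\sigma$ is fixed on the face. An unconditional proportion is the measure of one of the finitely many subsets of $\sigma^X$. That measure is a polynomial in $u$, positive unless the subset is empty. A conditional proportion is a quotient of two such measures.

Take each comparison in $\chi$, at any depth. Substitute these polynomials and quotients for its outermost terms in all possible ways, omitting zero denominators. The resulting inequalities are the tests.

Suppose $(u,\tau)$ and $(u',\tau')$ give the same outcomes. By induction, each subformula is satisfied by the same assignments in both structures. Indeed, at a comparison the inner formulas define the same subsets. So either a conditioning set is empty in both structures, or the same test is applied in both. ∎

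Call $z\in T^\tau$ a *witness* at $\tau$ if none of the tests for $KB$ is *tied* there, that is, none has $f(z)=\tau_i$. By continuity, all nearby points in the face of a witness lie in $T^\tau$.

Now fix any $u$, and take all tolerances positive but smaller than every positive value $f(u)$. No test is then tied, and every test has the same outcome as at tolerance zero. Therefore:

> (†) If $u\in T^0$, then $u$ is a witness at all small $\tau$. If $u\notin T^0$, then $u\notin T^\tau$ for all small $\tau$.

In particular $S^0\subseteq S^+$, since $S^+$ is closed. The threshold in (†) depends on $u$, but one witness is all we need.

**Lemma 4:** *Let $*$ be $w$ or $p$, put $I=I_*$, and let $z$ be a witness at $\tau$. Then $KB$ has positive probability for all large $N$, and for every $\eta>0$,*
$$\Pr\nolimits_N^{*,\tau}\bigl(I(\pi)\ge I(z)+\eta\mid KB\bigr)\to0.$$

*Proof.* Comparing a sum with an integral gives $\log n!=n\log n-n+O(\log N)$ for $0\le n\le N$. Hence, uniformly on $\Delta_N$,
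$$\mu_N(u)=e^{-NI(u)+O(\log N)}.$$
Round $z$ to points $z_N\in\Delta_N$ in its face, with $z_N\to z$. For large $N$ we have $z_N\in T^\tau$, so $F^\tau_{KB}(z_N)\ge N^{-\ell}$. By Lemma 1 and the continuity of $I$, $KB$ has probability at least $e^{-NI(z)-o(N)}$.

Since $|\Delta_N|\le(N+1)^K$, the event $I(\pi)\ge I(z)+\eta$ has prior probability at most $e^{-N(I(z)+\eta)+o(N)}$. The quotient of the two bounds tends to zero. ∎

*Proof of Theorem 2.* Put $G=F_{\varphi\wedge\psi}/F_\psi$. Since $KB'$ shares no constant with $\varphi$ or $\psi$,
$$F^\tau_{KB}=F^\tau_{KB'}F_\psi,\qquad F^\tau_{\varphi\wedge KB}=F^\tau_{KB'}F_{\varphi\wedge\psi}.\tag{1}$$

*(a) and (b).* Let $O$ be an open neighborhood of $v$. There is $\eta>0$ such that, for all small $\tau$,
$$I\ge I(v)+2\eta\quad\text{on }T^\tau\setminus O.$$
Otherwise there would be $\tau^{(n)}\to0$ and $u_n\in T^{\tau^{(n)}}\setminus O$ with $I(u_n)<I(v)+1/n$. A limit point would lie in $S^+\setminus O$ and have $I\le I(v)$, contrary to uniqueness.

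Since $v\in S^0$, we can choose $z\in T^0$ with $I(z)<I(v)+\eta$. By (†) and Lemma 4, for all small $\tau$,
$$\Pr\nolimits_N^{*,\tau}(\pi\in O\mid KB)\to1.\tag{2}$$
By Lemma 1 and (1), the probability of $\varphi$ given $KB$ is the mean of $G(\pi)$ given $KB$. As $G$ takes values in $[0,1]$ and is continuous at $v$, (2) proves the claim.

*(c).* Fix $\tau$. On each face, each function $f-\tau_i$ is either identically zero or vanishes only on a null set. So the test outcomes are locally constant almost everywhere. It follows that every $F_\chi^\tau$ is Riemann integrable on each face, and that $\lambda(S^\tau\setminus T^\tau)=0$.

The points of $\Delta_N$ form congruent grids on the $r$-dimensional faces. Smaller faces contain $O(N^{r-1})$ of these points, and larger faces miss $T^\tau$. Since $\mu^s_N$ is constant, Lemma 1 gives a ratio of Riemann sums:
$$\Pr\nolimits_N^{s,\tau}(\varphi\mid KB)\longrightarrow\frac{\int F^\tau_{\varphi\wedge KB}\,d\lambda}{\int F^\tau_{KB}\,d\lambda}=\frac{\int_{S^\tau}F_{\varphi\wedge\psi}\,d\lambda}{\int_{S^\tau}F_\psi\,d\lambda}=G(v^\tau).$$
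The first equality uses (1) and the fact that $F^\tau_{KB'}$ is 0 or 1 when $KB'$ has no constants. The second holds because $F_\psi$ and $F_{\varphi\wedge\psi}$ are linear when only one constant occurs. Now let $\tau\to0$.

For the last assertion, (†) says that the indicator of $T^\tau$ converges pointwise to that of $T^0$. If $S^0$ has positive volume in $\Delta$, bounded convergence gives $v^\tau\to v^0$. ∎

### 3.2 Properties of the Limits

The five propositions of (BGHK92) can be proved directly from the priors, so equality may be allowed in this subsection. I assume that the knowledge base is satisfiable for small $\tau$ and large $N$. A bound on a degree of belief is asserted whenever the limit exists. Inside a knowledge base, $\zeta\in[\alpha,\beta]$ abbreviates $\alpha\preceq_1\zeta\preceq_2\beta$.

**1) Deductive inference:** A consequence of $KB$ has conditional probability 1 at every stage, and hence in the limit.

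**2) and 3) Direct inference and specificity:** Both are instances of the next statement. Its proof is the argument of (BGHK96).

**Proposition 5:** *Suppose $c$ does not occur in $KB'$, $\varphi(x)$, or $\psi(x)$, and $KB'$ has the conjunct $\|\varphi(x)\mid\psi(x)\|_x\in[\alpha,\beta]$. Then for all three methods, $\Pr^*_\infty(\varphi(c)\mid KB'\wedge\psi(c))\in[\alpha,\beta]$.*

*Proof.* Fix everything in the world except $c$. Given $\psi(c)$, the constant is uniform over the class $\psi$. So $\varphi(c)$ has probability $\|\varphi\mid\psi\|_x\in[\alpha-\tau_1,\beta+\tau_2]$. Average and take limits. ∎

The last two properties use the integral of Bayes and Laplace,
$$\int_0^1t^j(1-t)^{n-j}\,dt=\frac1{(n+1)\binom nj}.\tag{3}$$
It shows that random propensities gives each predicate an independent uniform bias $t$, and then decides each individual by a coin of that bias. In particular, the number of $P$'s among $m$ specified individuals is uniform on $\{0,\dots,m\}$.

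**4) Irrelevance:** Proposition 4 of (BGHK92) is too strong as printed. It equates the answers of $w$ and $p$, although the example in their Section 3.1 gives $1/2$ and $1/4$ for the interval $[0,1/2]$. Also, for that interval and reference class $Q$, the extra information $\forall x(Q(x)\Rightarrow x=c)$ forces $\neg P(c)$. Here is a corrected statement. For a broader study of irrelevance, see (KH96).

**Proposition 6:** *Let $KB$ be $\|P(x)\mid\psi(x)\|_x\in[\alpha,\beta]\wedge\psi(c)$, where $\psi(x)$ mentions neither $P$ nor $c$, and let $\theta$ not mention $P$. Under $w$ and $p$, the degree of belief in $P(c)$ given $KB\wedge\theta$ lies in $[\alpha,\beta]$, and it exists if $\alpha=\beta$.*

*Suppose also that, for each small $\tau$, the size of the class $\psi$ tends to infinity in probability given $KB\wedge\theta$. Then the degree of belief does not depend on $\theta$. It is the point of $[\alpha,\beta]$ nearest $1/2$ under $w$, and $(\alpha+\beta)/2$ under $p$.*

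*Proof.* Under both priors, $P$ is independent of the rest of the world. Fix the rest so that $\psi(c)\wedge\theta$ holds. Let the class $\psi$ have $m$ members, $J$ of which satisfy $P$. By symmetry, $P(c)$ has probability $J/m$ given $J$. The remaining condition in $KB$ says that $J/m$ lies in $L=[\alpha-\tau_1,\beta+\tau_2]\cap[0,1]$. This proves the first part.

Under $w$, the weight of $J$ is proportional to $\binom mJ=e^{mh(J/m)+O(\log m)}$. So as $m\to\infty$, the conditional mean of $J/m$ tends to the point of $L$ nearest $1/2$. Under $p$, $J$ is uniform, so the mean tends to the midpoint of $L$. Average over $m$ and let $\tau\to0$. ∎

**5) Sampling:** This is the nurse's problem from the introduction.

**Proposition 7:** *Let $KB$ be $\|P(x)\mid Q(x)\|_x\approx_1\alpha\wedge\|Q(x)\|_x\approx_2\beta$, with $\alpha,\beta\in[0,1]$. The degree of belief in $P(c)$ is $\alpha\beta+(1-\beta)/2$ under $w$ and $s$, and $\alpha$ under $p$.*

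*Proof.* We need the mean of $\|P\|$ given $KB$. Complementing $P$ outside $Q$ permutes the atoms, so it preserves the priors $w$ and $s$. It also preserves $KB$. Thus the mean of $\|P\wedge\neg Q\|$ is half that of $\|\neg Q\|$. Adding $\|P\wedge Q\|=\alpha\beta+O(\tau_1+\tau_2)$ gives the first answer.

Under $p$, the size $m=|Q|$ is uniform, and so is $J=|P\cap Q|$ given $m$. For fixed $\tau$, the probability of $KB$ therefore stays bounded away from zero, and $m\to\infty$ in probability given $KB$. By (3), given $Q$ and $J$, an individual outside $Q$ satisfies $P$ with probability $(J+1)/(m+2)$. For $m\ge1$ this is within $1/m$ of the proportion $J/m$ inside $Q$, which is within $\tau_1$ of $\alpha$. ∎

## 4 Understanding the Assumptions

Some condition linking $S^0$ to $S^+$ is necessary. Consider
$$\|P\|\approx_1 0.3\ \vee\ \bigl(\|P\|\approx_1 0.5\wedge\neg(\|P\|\approx_2 0.5)\bigr).$$
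Here $S^0$ allows only the proportion 0.3. Yet random worlds gives $P(c)$ probability near 0.3 when $\tau_1\le\tau_2$, and near 0.5 otherwise.

The restrictions in (c) matter too. With one predicate and no knowledge, random structures gives $P(c_1)\wedge P(c_2)$ degree of belief $\int_0^1t^2\,dt=1/3$, whereas the center of mass gives $1/4$. With two predicates and the knowledge $\|P\mid Q\|\approx_1\alpha$, the set $S^0$ is a triangle whose center has $u(Q)=1/3$. But at positive tolerance, $q=u(Q)$ has density proportional to $q(1-q)$ on $S^\tau$, so $v^\tau(Q)=1/2$.

Theorem 2 concerns the limit $\tau\to0$. Concentration at a *fixed* small tolerance, also proved in (GHK94), requires more witnesses. To obtain them I follow their use of curve selection, and cite two standard facts (BCR98, Propositions 2.2.4 and 8.1.13):

- Every set first-order definable in the ordered real field is semialgebraic.
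- If $x$ is in the closure of a semialgebraic set $B$, there is a real analytic curve $\gamma$ on $(-1,1)$ with $\gamma(0)=x$ and $\gamma((0,1))\subseteq B$.

**Proposition 8:** *Let $KB$ be any sentence of the language of Section 2. For all small $\tau$, each point of $T^\tau$ is a limit of witnesses in its own face. Consequently, if $T^\tau\ne\emptyset$:*

*(i) $S^\tau$ is the closure of the proportion vectors of worlds satisfying $KB$, and its center of mass exists.*

*(ii) Under $w$ and $p$, given $KB$, the probability that $\pi$ lies in any given neighborhood of the set of minimizers of $I_*$ on $S^\tau$ tends to 1.*

*Proof.* Fix a face and a nonempty set $f_1,\dots,f_m$ of its test functions. Call $u$ *stuck* if all $f_j(u)$ are positive and some neighborhood of $u$ in the face contains no point at which they are all smaller.

I claim that $\max_j f_j$ is bounded away from zero on the stuck points. If not, the semialgebraic set
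$$B=\{(u,f_1(u),\dots,f_m(u)):u\text{ is stuck}\}$$
has a point $(u_0,0)$ in its closure. Select an analytic curve $(u(t),y(t))$ entering $B$ from that point. Each $y_j$ vanishes at 0 and is positive for $t>0$, so it is strictly increasing for small $t>0$. Decreasing $t$ slightly then lowers every $f_j(u(t))$. This contradicts the fact that $u(t)$ is stuck.

Take all tolerances below the finitely many bounds so obtained. If $u\in T^\tau$ has tied tests, it is not stuck for those tests. So arbitrarily near points pass them strictly, while the other tests remain untied with the same outcomes. These points are witnesses.

Each witness has a neighborhood in its face contained in $T^\tau$. That neighborhood has positive volume, and its rational points are dense in it. With Lemma 1, this gives (i). For (ii), let $O$ be an open neighborhood of the minimizers. By compactness, $I_*$ exceeds its minimum by at least some $2\eta>0$ on $S^\tau\setminus O$. Apply Lemma 4 to a witness whose value is within $\eta$ of the minimum. ∎

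Queries with quantifiers reduce to simple ones once we know which atoms are inhabited.

**Corollary 9:** *In Theorem 2(a) or (b), allow $\varphi$ to be any first-order sentence, possibly with equality, sharing no constant with $KB'$. Suppose there is a set $\sigma$ of atoms such that, for small $\tau$ and every $n$, the following has probability tending to 1 given $KB$: each atom in $\sigma$ has at least $n$ members, and all other atoms are empty. Then the formula of Theorem 2 holds with $\varphi$ replaced on the right by a simple sentence $\varphi^\sigma$ depending only on $\varphi$ and $\sigma$.*

*Proof.* Given $KB$ and $\pi$, two constants of $\varphi$ coincide with probability at most $\ell^2/(NF_\psi(\pi))$. By (2), they are distinct with probability tending to 1.

Let $n$ exceed $\ell$ plus the quantifier depth of $\varphi$. Consider two worlds of the stated kind in which these constants are distinct and lie in corresponding atoms. They agree on $\varphi$ by the usual back-and-forth argument: match each new individual with a new individual of the same atom. Let $\varphi^\sigma$ be the disjunction of the placements of constants in atoms that make $\varphi$ true in such worlds. Then $\varphi\Leftrightarrow\varphi^\sigma$ has probability tending to 1, and Theorem 2 applies. ∎

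By (2), the extra hypothesis holds whenever $KB$ declares empty every atom to which $v$ gives weight zero. By Proposition 8(ii), it also follows from the *stability* assumption of (GHK94): for small $\tau$, every optimum in $S^\tau$ has support $\sigma$ and is not a limit of points of $T^\tau$ with other supports.

In conclusion, real algebraic geometry enters only when we ask about optima at a fixed tolerance. The three characterizations themselves follow from collapsing worlds to atoms, together with one witness or one Riemann sum.
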